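# The Optimal Cost of Estimating the Diagonal Fisher Information from Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal of the Fisher information matrix can be estimated from scores or from second derivatives. In large models, second derivatives are accessed through Hessian-vector products. We determine, up to logarithmic factors, how many products are needed. For a positive semi-definite $d\times d$ matrix, relative error $\varepsilon$ on the diagonal costs $\min\{d,\,d^{1/3}\varepsilon^{-4/3}\}$ products. For diagonal blocks of size $s$, the cost is $\min\{d,\,d^{1/3}s^{2/3}\varepsilon^{-4/3}\}$. The upper bound improves the previous worst-case guarantee of order $\sqrt d/\varepsilon$, and it controls every entry rather than the average error. The lower bound holds for all adaptive randomized estimators. We also prove that a bounded number of adaptive rounds cannot beat $\sqrt d/\varepsilon$. Score-based estimation needs only $O(\varepsilon^{-2}\log d)$ backward passes, so the two families are separated by a polynomial factor in the number of parameters.

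## 1 Settings

Consider a neural network (NN) with parameters $\theta\in\mathbb R^d$ that defines a conditional density $p(y\mid x;\theta)$. For a sufficiently smooth model, its Fisher information matrix (FIM) has two expressions,

$$
\mathcal I(\theta)=\mathbb E\big[\nabla_\theta\log p\,(\nabla_\theta\log p)^\top\big]=-\mathbb E\big[\nabla^2_\theta\log p\big],\tag{1}
$$

where $y$ is drawn from the model. Sample averages give a score-based estimator $\hat{\mathcal I}_1$ and a Hessian-based estimator $\hat{\mathcal I}_2$. Soen and Sun (2024) compared the variances of their diagonal entries and showed that either one can be smaller.

That comparison takes the diagonal of a Hessian as given. What automatic differentiation supplies cheaply is the product of a Hessian with a vector (Pearlmutter, 1994). The diagonal must then be recovered from such products, as in AdaHessian (Yao et al., 2021). Soen and Sun note that approximating the Hessian can add error, and they leave block diagonals for future work. We determine the cost of this step, over all estimators, for both diagonals and block diagonals.

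Let $A$ be an unknown positive semi-definite (PSD) $d\times d$ matrix, such as the FIM. An *estimator with $N$ products* chooses vectors $q_1,\dots,q_N$, receives $Aq_1,\dots,Aq_N$, and returns $\hat A$. It may be randomized and biased. Each query may depend on all earlier answers, and computation between queries is exact and free.

Split the parameters into blocks of size $s$, where $s$ divides $d$. Write $A_{[j]}$ for the $j$th diagonal block and $\mathrm{Bl}(A)$ for the block-diagonal part of $A$. The case $s=1$ is the diagonal. We use a strong and a weak notion of accuracy:

$$
(1-\varepsilon)A_{[j]}\preceq\hat A_{[j]}\preceq(1+\varepsilon)A_{[j]}\quad\text{for all }j;\tag{2}
$$

$$
\|\mathrm{Bl}(\hat A-A)\|_F\le\varepsilon\,\|\mathrm{Bl}(A)\|_F.\tag{3}
$$

Eq. (2) implies Eq. (3).

Throughout, $L=\lceil\log_2d\rceil$, and $\tilde O,\tilde\Theta$ hide powers of $L$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants that may change between occurrences. Let $\mathcal A$ be the set of PSD matrices whose diagonal blocks have positive eigenvalues, all within a factor $2^d$ of one another.

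**Theorem 1.1.** *Let $d$ be sufficiently large, $0<\varepsilon\le c$ and $s\le d/L^{20}$. The least number of products with which an estimator attains Eq. (2) with probability at least $2/3$, for every $A\in\mathcal A$, is*

$$
\tilde\Theta\Big(\min\big\{d,\ d^{1/3}s^{2/3}\varepsilon^{-4/3}\big\}\Big).
$$

*The same holds for Eq. (3).*

Sections 3 and 4 give the estimator, and Section 5 gives the lower bound. All proofs are in the Supplementary Material.

**Table 1.** Worst-case number of products for the diagonal of a PSD matrix. All entries are capped at $d$.

| Estimator | Accuracy | Products |
|---|---|---|
| Hutchinson (Bekas et al., 2007) | Eq. (3) | $\tilde O(d/\varepsilon^2)$ |
| Diag++ (Baston and Nakatsukasa, 2022) | Eq. (3) | $\tilde O(\sqrt d/\varepsilon)$ |
| Theorem 4.1 | Eq. (2) | $\tilde O(d^{1/3}\varepsilon^{-4/3})$ |
| Any estimator (Theorem 5.1) | Eq. (3) | $\tilde\Omega(d^{1/3}\varepsilon^{-4/3})$ |
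| Any with $O(1)$ rounds (Proposition 5.6) | Eq. (3) | $\Omega(\sqrt d/\varepsilon)$ |

## 2 Related Work

Soen and Sun (2021, 2024) analyze the variance that sampling causes in $\hat{\mathcal I}_1$ and $\hat{\mathcal I}_2$. Back-propagating a random probe through a factor of the FIM gives an estimator with bounded relative variance (Chapelle and Erhan, 2011; Martens et al., 2012; Sun, 2025). Martens et al. (2012) show that such a factored estimator has smaller variance than the simplest product-based one. We compare it with every product-based estimator.

In numerical linear algebra, the basic diagonal estimator is due to Bekas et al. (2007), and Dharangutte and Musco (2023) analyze it tightly. Diag++ (Baston and Nakatsukasa, 2022) and XDiag (Epperly et al., 2024) first remove a low-rank part, following Hutch++ (Meyer et al., 2021). A separate line of work estimates the row norms of $A^{1/2}$ (Mathur et al., 2021; Lindsey, 2023; Fornace and Lindsey, 2024). This square-root trick gives relative accuracy but requires applying a square root. Epperly et al. (2026) survey the area.

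Our estimator combines these two ideas. Balancing rank against polynomial degree also produces an exponent $1/3$ in low-rank approximation (Bakshi et al., 2022). Our rescaling step is related to matrix equilibration (Ruiz, 2001; Bradley and Murray, 2011).

The closest lower bound is that of Amsel et al. (2026), which Liaw et al. (2026) adapt to the maximum error. Amsel et al. measure error against the entries *outside* the sparsity pattern. In that problem the optimal cost does not grow with $d$, and adaptivity does not help. Both conclusions change for relative error.

Conditioning Wishart matrices on adaptive queries goes back to Braverman et al. (2020), and we use an inverse Wishart analogue. Another standard tool simulates $N$ adaptive products by a block Krylov method with about $N$ starting vectors and depth $N$ (Chewi et al., 2024; Dereziński et al., 2026). That simulation gives away too much here, because the cost we must establish is the product of the depth and the number of probes.

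## 3 Variance of a Product-Based Estimator

If $g$ is a standard Gaussian vector, then $(A^{1/2}g)_i^2$ estimates $A_{ii}$ with variance $2A_{ii}^2$. Products give access only to polynomials in $A$, so we need a polynomial whose square is close to the identity function. Let $T_j$ denote the Chebyshev polynomials.

**Lemma 3.1.** *For $\Lambda>0$ and an integer $D\ge1$, the polynomial*

$$
\psi(x)=\sqrt\Lambda\left(\frac2\pi-\frac4\pi\sum_{j=1}^D\frac{T_j(1-2x/\Lambda)}{4j^2-1}\right)
$$

*satisfies $|x-\psi(x)^2|\le\Lambda/D^2$ on $[0,\Lambda]$.*

The degree needed grows with the largest eigenvalue, which we reduce by removing a low-rank part. The estimator takes a rank $2\le k\le d$, a number of probes $b$, and a positive bound $\tau\ge\operatorname{tr}(A)/d$.

1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times k}$. Form the Nyström approximation $A_\Omega=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$, and let $S=A-A_\Omega$.
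2. Take $\psi$ with $\Lambda=16d\tau/k$ and $D=\lceil4\sqrt{d/k}\,\rceil$. Let $\Delta=S-\psi(S)^2$.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_b$ and return, in factored form,

$$
\hat A=A_\Omega+\frac1b\sum_{l=1}^b\Big[\psi(S)g_lg_l^\top\psi(S)+\tfrac12\big(\Delta g_lg_l^\top+g_lg_l^\top\Delta\big)\Big].\tag{4}
$$

A product with $S$ costs one product with $A$, so the total cost is $k+2Db$. The term in $\Delta$ removes the bias of the polynomial approximation.

**Theorem 3.2.** *We have $\mathbb E[\hat A\mid\Omega]=A$. With probability at least $1-e^{-k/8}$ over $\Omega$, every unit vector $v$ satisfies*

$$
\operatorname{Var}(v^\top\hat Av\mid\Omega)\le\frac2b\,(v^\top Av+2\tau)^2 .
$$

*For a budget $Cd^{1/3}\le N\le d$, the choice $k=\lfloor N/2\rfloor$ and $b=\lfloor N/(4D)\rfloor$ gives, on the same event,*

$$
\operatorname{Var}(\hat A_{ii}\mid\Omega)\le C\,\frac{\sqrt d}{N^{3/2}}\,(A_{ii}+\tau)^2 .\tag{5}
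$$

For a matrix with unit diagonal, the worst-case mean squared error per entry is of order $d/N$ for Hutchinson's estimator and $d/N^2$ for Diag++. Eq. (5) improves the latter by a factor $\sqrt{d/N}$.

## 4 Relative-Error Estimation

Eq. (5) says little about entries far below the average $\tau$. This matters in NNs, where the Fisher information can differ between layers by orders of magnitude. We remove the difficulty by rescaling the parameters with preliminary estimates.

**Theorem 4.1.** *Let $\varepsilon,\eta\in(0,1/2]$, $\kappa\ge4$ and $\ell=s+\log(d/\eta)$. Suppose that $A$ is PSD and that all eigenvalues of its diagonal blocks lie in $[a,\kappa a]$ for some unknown $a>0$. There is an estimator that attains Eq. (2) with probability at least $1-\eta$ using*

$$
O\Big(d^{1/3}\ell^{2/3}\big(\varepsilon^{-4/3}+\log d\big)+\ell\log\log\kappa\Big)
$$

*products.*

**Remark 4.2.** The condition number of $A$ does not appear, and $A$ may be singular. Only the spread of the diagonal blocks enters, through an additive double logarithm. For $s=1$, zero diagonal entries can also be allowed. They correspond to zero rows, which one Gaussian product identifies almost surely.

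## 5 Limits of Adaptive Estimators

Call $A$ *admissible* if $A\succeq I$ and $\operatorname{tr}A\le2000d$. For large $d$, admissible matrices belong to $\mathcal A$.

**Theorem 5.1.** *Let $d$ be sufficiently large, $\varepsilon\le c$ and $s/\varepsilon^2\le d/L^{19}$. An estimator that attains Eq. (3) with probability at least $2/3$ on every admissible matrix uses*

$$
N>c\,d^{1/3}s^{2/3}\varepsilon^{-4/3}/L^6
$$

*products.*

In particular, the rate in Eq. (5) cannot be improved by more than logarithmic factors.

**Corollary 5.2.** *Let $d$ be sufficiently large and $d^{1/3}\le N\le d/L^{19}$. For every estimator with $N$ products, some admissible $A$ satisfies*

$$
\mathbb E\sum_i(\hat A_{ii}-A_{ii})^2\ge\frac{c}{L^9}\,\frac{\sqrt d}{N^{3/2}}\sum_iA_{ii}^2 .
$$

The hard instance hides a small block-diagonal signal $\Theta$ in a noisy matrix:

$$
A=5I+\Theta+W+G\Sigma G^\top.\tag{6}
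$$

Its four random components are independent.

- The blocks of $\Theta$ are independent. Each is $\delta=C_1\varepsilon/\sqrt s$ times a uniform symmetric sign matrix, conditioned to have norm at most $C_0\sqrt s$. The constant $C_0$ makes this event have probability at least $0.995$ for every $s$. The constant $C_1$ is fixed in Appendix C.
- $W$ is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it.
- $G\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1/d)$ entries.
- $\Sigma$ is an $n\times n$ PSD matrix, chosen below.

We may assume that the estimator makes exactly $N\le d$ orthonormal queries on every symmetric input. Define

$$
Q=[q_1,\dots,q_N],\qquad U=[u_1,\dots,u_N]=G^\top Q,\qquad\Gamma=I_N+U^\top\Sigma^2U.
$$

The quantity $\operatorname{tr}\Gamma^{-1}$ roughly counts the queried directions on which the noise is small. The next lemma shows that it acts as the effective sample size.

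**Lemma 5.3.** *There is a constant $c_1>0$ such that the following holds for sufficiently large $d$. Suppose that $\mathbb E\operatorname{tr}\Sigma\le16d$ and that every entry of $G\Sigma G^\top$ has variance at most $100/N$. Suppose also that $\operatorname{tr}\Gamma^{-1}\le\Phi$ with probability at least $0.99$, where $\Phi\ge N^2/d$. If*

$$
\varepsilon\le c_1\quad\text{and}\quad\Phi/c_1\le s/\varepsilon^2\le c_1N,
$$

*then on some admissible matrix the estimator violates Eq. (3) with probability greater than $1/3$.*

To bound $\operatorname{tr}\Gamma^{-1}$, we put an arbitrary estimator in a normal form.

**Lemma 5.4.** *The pair $(\Sigma,U)$ can be generated so that*

$$
U=\Xi+\Sigma UR,\tag{7}
$$

*where $R$ is strictly upper triangular and $\Xi$ has independent $\mathcal N(0,1/d)$ entries. Each $u_t$ is a function of $\Sigma u_1,\dots,\Sigma u_{t-1}$ and of auxiliary randomness that includes $\Xi$ and is independent of $\Sigma$. Column $t$ of $\Xi$ is independent of $(\Sigma,u_1,\dots,u_{t-1})$. If the queries are made in $r$ non-adaptive rounds, we can take $R^r=0$.*

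On a block $xI$ of $\Sigma$, Eq. (7) says that $U$ is a Gaussian matrix times the matrix polynomial $(I-xR)^{-1}$. This polynomial equals $I$ at $x=0$. To suppress the noise, the estimator must make it small on the spectrum of $\Sigma$. We choose $\Sigma$ so that this is possible in only a few directions.

Let $K=d/N$. Let $B$ be the inverse of a $d\times d$ Wishart matrix with $d+N$ degrees of freedom and scale $I/N$. Let $\mathcal M$ be the set of powers of two in $[1,2\sqrt K)$. Set

$$
\Sigma=B\oplus\bigoplus_{\mu\in\mathcal M}\bigoplus_{l=1}^{L}\frac{\mu l^2}{L^2}\,I_{n_\mu},\qquad n_\mu=\Big\lceil\frac d{L^2\mu}\Big\rceil.\tag{8}
$$

**Proposition 5.5.** *Let $d$ be sufficiently large, $N\ge8$ and $K\ge L^{18}$. For the matrix in Eq. (8) and any estimator, with probability at least $0.99$,*

$$
\operatorname{tr}\Gamma^{-1}\le CL^9N/\sqrt K .
$$

Thus each effective sample costs about $\sqrt{d/N}$ products, which is the degree $D$ of Section 3. The block $B$ forces the estimator's polynomial to vary slowly at scale $\mu$, outside about $N\sqrt{\mu/K}$ exceptional directions. The scalar blocks then ensure that a slowly varying polynomial cannot suppress the noise.

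The same framework shows that many rounds of adaptivity are necessary.

**Proposition 5.6.** *For each $r\ge1$ there is $c_r>0$ such that the following holds for sufficiently large $d$. Let $\varepsilon\le c$ and $s/\varepsilon^2\le c_rd$. An estimator with $r$ rounds that attains Eq. (3) with probability at least $2/3$ on every admissible matrix uses at least $c_r\sqrt{ds}/\varepsilon$ products.*

Hutchinson's estimator, Diag++ and XDiag use at most three rounds. No sharper analysis of them can therefore reach the rate of Theorem 4.1.

## 6 Case Studies

Every PSD matrix is an FIM in both standard learning settings, so the lower bounds apply to each.

**Regression: Gaussian Distribution.** Let $y\mid x\sim\mathcal N(\theta^\top x,1)$, with $x$ uniform on the columns of $\sqrt d\,A^{1/2}$. Then $\mathcal I(\theta)=A$. The full-batch Hessian of the negative log-likelihood also equals $A$, whatever the labels.

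**Classification: Bernoulli Distribution.** Take logistic regression at $\theta=0$, with $x$ uniform on the columns of $2\sqrt d\,A^{1/2}$. Again the FIM and the full-batch Hessian both equal $A$.

These are the most favorable cases for $\hat{\mathcal I}_2$, since sampling the labels contributes no variance. Theorem 5.1 shows that extracting its diagonal from products is still expensive. The bound concerns this form of access. A method that inspects the inputs or the layers can avoid it.

## 7 Relationship with Score-Based Estimators

One backward pass over a batch, with a Gaussian probe, yields a sample of $\mathcal N(0,A)$, where $A$ is the FIM of that batch (Sun, 2025). The sample covariance then attains Eq. (2) after $O((s+\log d)/\varepsilon^2)$ passes. Put $m=s/\varepsilon^2\le d$. Up to logarithmic factors, the comparison is

$$
\underbrace{m}_{\text{sufficient with scores}}\qquad\text{versus}\qquad\underbrace{m\,(d/m)^{1/3}}_{\text{necessary and sufficient with products}} .
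$$

When a factor of the FIM can be applied, it is therefore polynomially better in the worst case to use it. Theorem 4.1 is the appropriate tool when only products are available, for example for the Hessian of a black-box loss at a local minimum.

## 8 Conclusion

We have determined the number of products needed to estimate the diagonal, or the diagonal blocks, of a PSD matrix to relative accuracy. The optimal variance scales as $\sqrt d/N^{3/2}$, and attaining it requires an unbounded number of adaptive rounds.

The bounds are worst-case and assume exact arithmetic. The upper bound requires a PSD matrix, which a sampled Hessian of a deep NN need not be. We have not optimized the logarithmic factors or tested the estimator numerically.

---

# Supplementary Material

**Table of Contents**

- A: Proof of Lemma 3.1 and Theorem 3.2
- B: Proof of Theorem 4.1
- C: Proof of Lemma 5.3
- D: Proof of Lemma 5.4
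- E: Proof of Proposition 5.5
- F: Proof of Theorem 5.1, Corollary 5.2 and Theorem 1.1
- G: Proof of Proposition 5.6

We use Bernstein's inequality, net arguments, and the usual bounds on random matrix norms and Gaussian sample covariances (Vershynin, 2018). We also use the following two facts.

**Gaussian singular values.** The singular values of a standard Gaussian $n\times N$ matrix lie within $\sqrt N+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. So if $n\ge16N$ and the entries have variance $1/d$, then with probability at least $1-2e^{-n/32}$,

$$
\text{all singular values lie in }\big[\tfrac12\sqrt{n/d},\ 2\sqrt{n/d}\,\big].\tag{9}
$$

**Extrapolation.** For $\lambda>0$ and a vector-valued polynomial $f$ of degree less than $r$, Lagrange interpolation gives

$$
f(0)=\sum_{l=1}^r\gamma_lf(\lambda l^2),\qquad|\gamma_l|=\prod_{i\le r,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(r!)^2}{(r-l)!\,(r+l)!}\le2.\tag{10}
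$$

## A Proof of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Write $x=\Lambda\sin^2\phi$ with $\phi\in[0,\pi/2]$, so that $T_j(1-2x/\Lambda)=\cos2j\phi$. The Fourier series of $|\sin\phi|$ gives

$$
\frac{\psi(x)}{\sqrt\Lambda}=\sin\phi+e,\qquad e=\frac4\pi\sum_{j>D}\frac{\cos2j\phi}{4j^2-1}.
$$

Summing absolute values gives $|e|\le1/(\pi D)$. Sums of consecutive terms $\cos2j\phi$ are at most $1/\sin\phi$ in absolute value, so summation by parts gives $|e|\sin\phi\le1/(\pi D^2)$. Hence

$$
|x-\psi(x)^2|\le\Lambda(2|e|\sin\phi+e^2)\le\Big(\frac2\pi+\frac1{\pi^2}\Big)\frac\Lambda{D^2}\le\frac\Lambda{D^2}.\qquad\square
$$

**Lemma A.1.** *We have $0\preceq S\preceq A$. With probability at least $1-e^{-k/8}$, $\|S\|\le\Lambda$.*

*Proof.* We have $S=A^{1/2}(I-P)A^{1/2}$, where $P$ projects onto the range of $A^{1/2}\Omega$. This gives the first claim.

Let $\mathcal K$ be the set of unit vectors of the form $A^{1/2}v/\sqrt\Lambda$ with $\|v\|\le1$. If $\|S\|>\Lambda$, some unit $v\in\ker P$ has $\|A^{1/2}v\|^2>\Lambda$. Normalizing $A^{1/2}v$ gives a vector $y\in\mathcal K$ with $\Omega^\top y=0$. We may therefore assume that $\mathcal K$ is nonempty. Its Gaussian width satisfies

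$$
w(\mathcal K)=\mathbb E\max_{y\in\mathcal K}g^\top y\le\sqrt{\operatorname{tr}(A)/\Lambda}\le\sqrt k/4.
$$

Gordon's (1988) theorem, with Gaussian concentration, states that

$$
\mathbb P\Big(\min_{y\in\mathcal K}\|\Omega^\top y\|\le\frac k{\sqrt{k+1}}-w(\mathcal K)-t\Big)\le e^{-t^2/2}.
$$

For $k\ge2$ and $t=\sqrt k/2$, the threshold is positive. $\square$

*Proof of Theorem 3.2.* Given $\Omega$, each summand in Eq. (4) has mean $\psi(S)^2+\Delta=S$. This proves unbiasedness.

On the event of Lemma A.1, Lemma 3.1 gives $\|\Delta\|\le\tau$. For a unit vector $v$, a summand contributes

$$
(v^\top\psi(S)g)^2+(v^\top\Delta g)(v^\top g),\quad\text{where }\|\psi(S)v\|^2\le v^\top Av+\tau,\ \ \|\Delta v\|\le\tau.\tag{11}
$$

The two terms have standard deviations at most $\sqrt2(v^\top Av+\tau)$ and $\sqrt2\tau$. This proves the variance bound.

For the stated budget, $k+2Db\le N$ and $b\ge cN^{3/2}/\sqrt d$, which gives Eq. (5). $\square$

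## B Proof of Theorem 4.1

**Lemma B.1.** *Suppose that $A$ is PSD and $\|A_{[j]}\|\le1$ for all $j$. Then $O(d^{1/3}\ell^{2/3}\varepsilon^{-4/3})$ products suffice to obtain $\max_j\|\hat A_{[j]}-A_{[j]}\|\le\varepsilon$ with probability at least $1-\eta$.*

*Proof.* Let $b=\lceil C\ell/\varepsilon^2\rceil$. If $b>d$, read all columns of $A$. Otherwise use Eq. (4) with $\tau=1$ and $k=\lceil d^{1/3}b^{2/3}\rceil$. Then $b\le k\le d$, and the cost is $k+2Db=O(k)$. The event of Lemma A.1 fails with probability at most $\eta/2$.

On that event, the variable in Eq. (11) has bounded sub-exponential norm for every unit $v$ supported in a block. Bernstein's inequality gives $|v^\top(\hat A-A)v|\le\varepsilon/2$, except with probability $2e^{-cb\varepsilon^2}$. Take a union bound over a $1/4$-net of size at most $9^s$ in each block. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. $\square$

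*Proof of Theorem 4.1.* If $\log_2\log_2\kappa>d$, read all columns. Otherwise the procedure below has $O(d)$ stages. Give each stage failure probability $\eta/(Cd)$, which changes $\ell$ by a constant factor. We argue on the event that all stages succeed.

We repeatedly use the following rescaling. Suppose we know matrices $H_j$ with $A_{[j]}\preceq H_j\preceq\kappa'A_{[j]}$. Put $H=\bigoplus_jH_j$ and replace $A$ by $H^{-1/2}AH^{-1/2}$. The new blocks have eigenvalues in $[1/\kappa',1]$. A product with the new matrix costs one product with the old one, and Eq. (2) is invariant under this change.

*Reducing $\kappa$ to $8d$.* Block $j$ of the vector $Ag$ has covariance $(A^2)_{[j]}$. Twice the sample covariance from $O(\ell)$ probes gives matrices $Y_j$ with

$$
(A^2)_{[j]}\preceq Y_j\preceq4(A^2)_{[j]}\quad\text{for all }j.
$$

Since $\|A\|\le\operatorname{tr}A\le d\kappa a$, we also have $(A_{[j]})^2\preceq(A^2)_{[j]}\preceq d\kappa a\,A_{[j]}$. The square root is operator monotone, so $H_j=Y_j^{1/2}$ satisfies

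$$
A_{[j]}\preceq H_j\preceq2\sqrt{d\kappa a}\,(A_{[j]})^{1/2}\preceq2\sqrt{d\kappa}\,A_{[j]}.
$$

Rescaling thus replaces $\kappa/(4d)$ by its square root. After $\lceil\log_2\log_2\kappa\rceil$ stages, the block eigenvalues lie in $[1/(8d),1]$.

*Reducing $\kappa$ to $3$.* Suppose the block eigenvalues lie in $[1/\kappa,1]$. Apply Lemma B.1 with accuracy $1/4$, and set $H_j=\hat A_{[j]}+I/4$. Then

$$
A_{[j]}\preceq H_j\preceq A_{[j]}+I/2\preceq(1+\kappa/2)A_{[j]}.
$$

Rescaling halves $\kappa-2$. After $\lceil\log_2(8d)\rceil$ stages, the block eigenvalues lie in $[1/3,1]$.

Finally, apply Lemma B.1 with accuracy $\varepsilon/3$ and undo the rescalings. Adding the costs of the stages proves the theorem. $\square$

## C Proof of Lemma 5.3

We use the sign-flipping method of Assouad (1983), with the following bound on total variation (TV).

**Lemma C.1.** *A deterministic procedure adaptively reads a bounded number of linear functionals of a vector $\gamma$ in a Euclidean space. Let $P$ project onto the span of these functionals. For fixed $\gamma_0$, $h$ and $t>0$, the laws of the readings under $\gamma\sim\mathcal N(\gamma_0,I)$ and $\gamma\sim\mathcal N(\gamma_0+h,I)$ satisfy*

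$$
\mathrm{TV}\le\mathbb P(\|Ph\|>t)+t+t^2/2,
$$

*where the probability is under the first law.*

*Proof.* Orthonormalize the functionals as they are chosen, obtaining $a_1,a_2,\dots$. Under the first law, $\zeta_j=\langle a_j,\gamma-\gamma_0\rangle$ is standard Gaussian given the past. The number $\lambda_j=\langle a_j,h\rangle$ is determined by the past, and $\sum_j\lambda_j^2=\|Ph\|^2$.

The log-likelihood ratio is $X=\sum_j(\lambda_j\zeta_j-\lambda_j^2/2)$, so

$$
\mathrm{TV}=\mathbb E(1-e^X)_+\le\mathbb E\min\{1,|X|\}.
$$

Stop the sum just before $\sum\lambda_j^2$ exceeds $t^2$. The stopped sum has mean absolute value at most $t+t^2/2$, and it equals $X$ when $\|Ph\|\le t$. $\square$

Suppose, for a contradiction, that the estimator attains Eq. (3) with probability at least $2/3$ on every admissible matrix. Draw $A$ from Eq. (6). Independently, draw $(i,j)$ uniformly from the $ds$ ordered pairs that lie in a common block.

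### C.I An accurate estimator recovers the signs

Take $c_1\le1/(C_0C_1)$, so that $\|\Theta\|\le1$. With probability tending to one, $\|W\|\le3$, and then $A\succeq I$. Also $\mathbb E[G\Sigma G^\top]=\alpha I$ with $0\le\alpha\le16$. The hypotheses imply $s\le N$, so

$$
\mathbb E\|\mathrm{Bl}(A)\|_F^2\le C(d+ds/N)\le2Cd.
$$

By Markov's inequality, with probability at least $0.97$ the matrix $A$ is admissible and $\|\mathrm{Bl}(A)\|_F^2\le C_2d$. The constant $C_2$ does not depend on $C_1$, and we fix $C_1=20\sqrt{C_2}$.

With probability at least $0.63$, the squared errors in the blocks therefore sum to at most $C_2\varepsilon^2d$. On this event, at most a fraction $4C_2/C_1^2=0.01$ of the pairs have error at least $\delta/2$. By Chebyshev's inequality,

$$
\mathbb P\big(|(A-\Theta-(5+\alpha)I)_{ij}|\ge\delta/2\big)\le\frac{408}{N\delta^2}\le\frac{408c_1}{C_1^2}\le0.01
$$

for small $c_1$. Thus the sign of $(\hat A-(5+\alpha)I)_{ij}$ equals the sign of $\Theta_{ij}$ with probability at least $0.61$.

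### C.II The answers hide the signs

Condition on $\Sigma$ and on the estimator's random seed. Given $\Theta$, the pair $(G,W+\Theta)$ is Gaussian with mean $(0,\Theta)$ and identity covariance for the norm

$$
\|(G',W')\|^2=d\|G'\|_F^2+\tfrac d2\|W'\|_F^2.
$$

At step $t$, reveal $u_t=G^\top q_t$ and then $(W+\Theta)q_t+G(\Sigma u_t)$. These are adaptively chosen linear readings, and they determine $Aq_t$. The functionals read are

$$
(G',W')\mapsto G'^\top Q\quad\text{and}\quad(G',W')\mapsto W'Q+G'\Sigma U.
$$

Let $P$ be the projection of Lemma C.1.

For a unit vector $v$, put $\rho=Q^\top v$, $v_\perp=v-Q\rho$ and $\sigma=\Gamma^{-1}\rho$. Define

$$
G'=v_\perp(\Sigma U\sigma)^\top,\qquad W'=Q\rho\rho^\top Q^\top+v_\perp\sigma^\top Q^\top+Q\sigma v_\perp^\top .
$$

Then $G'^\top Q=0$ and

$$
W'Q+G'\Sigma U=Q\rho\rho^\top+v_\perp\sigma^\top\Gamma=vv^\top Q.
$$

So $(G',W')$ and $(0,vv^\top)$ agree on all the functionals and have the same projection. Therefore

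$$
\|P(0,vv^\top)\|^2\le d\|\Sigma U\sigma\|^2+d\|\sigma\|^2+\tfrac d2\|\rho\|^4=d\,\rho^\top\Gamma^{-1}\rho+\tfrac d2\|\rho\|^4.\tag{12}
$$

Let $\Theta'$ be $\Theta$ with the sign in position $(i,j)$ flipped symmetrically. If $i=j$, then $\Theta'-\Theta=\pm2\delta e_ie_i^\top$. Otherwise $\Theta'-\Theta=\pm2\delta(v_+v_+^\top-v_-v_-^\top)$, with $v_\pm=(e_i\pm e_j)/\sqrt2$. Writing $\rho_l=Q^\top e_l$, Eq. (12) gives

$$
\|P(0,\Theta'-\Theta)\|^2\le C\delta^2d\sum_{l\in\{i,j\}}\big(\rho_l^\top\Gamma^{-1}\rho_l+\|\rho_l\|^4\big).
$$

Now $\sum_{l=1}^d\rho_l^\top\Gamma^{-1}\rho_l=\operatorname{tr}\Gamma^{-1}$ and $\sum_{l=1}^d\|\rho_l\|^2=N$. Each of $i,j$ is uniform and independent of $(Q,\Gamma)$. Apply Markov's inequality to $\rho_l^\top\Gamma^{-1}\rho_l$ and to $\|\rho_l\|^2$. With probability at least $0.98$,

$$
\|P(0,\Theta'-\Theta)\|^2\le C\delta^2(\Phi+N^2/d)\le2CC_1^2c_1\le10^{-4}
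$$

for small $c_1$. By Lemma C.1 with $t=0.01$, the TV distance between the readings under $\Theta$ and $\Theta'$ has mean at most $0.04$.

Flipping a sign is a bijection on sign matrices. Hence $\Theta'$ leaves the support of the prior with probability at most $0.005/0.995<0.01$. The remaining outcomes form equally likely pairs $\{\Theta,\Theta'\}$. Within a pair, the two probabilities of guessing the sign correctly sum to at most $1+\mathrm{TV}$. The overall success probability is thus at most $0.01+(1+0.04)/2=0.53$, which contradicts Appendix C.I. $\square$

## D Proof of Lemma 5.4

Fix $\Theta$, $W$ and the estimator's seed. Reveal $G$ in the order $G^\top q_1,\ G\Sigma u_1,\ G^\top q_2,\dots$. At any moment, let $P_1$ project onto the span of the vectors $q_t$ used so far, and $P_2$ onto the span of the vectors $\Sigma u_t$ used so far.

The matrices $P_1G$ and $GP_2$ are known. Given the revealed information and $\Sigma$, the remainder $(I-P_1)G(I-P_2)$ has the law of $(I-P_1)\tilde G(I-P_2)$ for an independent copy $\tilde G$. This follows by induction, because orthogonal components of an isotropic Gaussian are independent.

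We may therefore generate the two readings of step $t$ as

$$
u_t=P_2G^\top q_t+(I-P_2)\xi_t,
$$

$$
G\Sigma u_t=GP_2\Sigma u_t+P_1G(I-P_2)\Sigma u_t+\|(I-P_2)\Sigma u_t\|\,(I-P_1)\zeta_t .
$$

The projections are those in force just before each reading. The vectors $\xi_t\sim\mathcal N(0,I_n/d)$ and $\zeta_t\sim\mathcal N(0,I_d/d)$ are independent and drawn in advance.

This process uses $\Sigma$ only through the products $\Sigma u_t$, and it first uses $\xi_t$ at step $t$. Also $u_t-\xi_t$ lies in the span of $\Sigma u_1,\dots,\Sigma u_{t-1}$, which is Eq. (7).

For an estimator with $r$ rounds, reveal all the vectors $G^\top q_t$ of a round before its answers. Then $u_t-\xi_t$ involves only earlier rounds. So $R$ is strictly block upper triangular with $r$ diagonal blocks, and $R^r=0$. $\square$

## E Proof of Proposition 5.5

Let $Y=[y_1,\dots,y_N]$ and $\Xi_0$ be the parts of $U$ and $\Xi$ that belong to the block $B$. Let $\Xi_{\mu,l}$ be the other parts of $\Xi$. Eq. (7) gives

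$$
Y=\Xi_0+BYR.\tag{13}
$$

The columns of $Y$ are almost surely linearly independent. Indeed, column $t$ of $\Xi_0$ is independent of the vectors $y_i,By_i$ with $i<t$, which span a proper subspace of $\mathbb R^d$.

Apply Gram-Schmidt to $Y$ in the inner product defined by $B$. This gives $V=[v_1,\dots,v_N]=YE$, where $E$ is invertible and upper triangular and $V^\top BV=I$. Apply ordinary Gram-Schmidt to $BV$ to get $Z=[z_1,\dots,z_N]$. Define

$$
M=Z^\top V,\qquad F=Z^\top\Xi_0 .
$$

The matrix $M$ is lower triangular, because $v_t$ is orthogonal to $Bv_1,\dots,Bv_{t-1}$.

### E.I Adaptive queries to an inverse Wishart matrix

Let $\mathcal F_t$ be generated by the auxiliary randomness and $By_1,\dots,By_t$.

**Lemma E.1.** *Let the columns of $O$ be an $\mathcal F_t$-measurable orthonormal basis of $\{z_1,\dots,z_t\}^\perp$. Given $\mathcal F_t$, the inverse of $B'=O^\top BO$ is Wishart in dimension $d-t$, with $d+N+t$ degrees of freedom and scale $I/N$.*

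*Proof.* In dimension $d'$ with $\nu$ degrees of freedom, the inverse Wishart density on positive definite matrices $X$ is proportional to

$$
(\det X)^{-(\nu+d'+1)/2}\exp\big(-\tfrac N2\operatorname{tr}X^{-1}\big).
$$

Each answer is a linear function of $B$ that is determined by the past. By induction, the conditional density of $B$ is proportional to the restriction of its prior density to the affine space consistent with the answers.

Let $V_t=[v_1,\dots,v_t]$. The matrix $P=[V_t,O]$ is known and invertible. On the affine space, $P^\top BP=I_t\oplus B'$, and $B'$ is an affine coordinate system. Moreover,

$$
\det B=\frac{\det B'}{(\det P)^2},\qquad\operatorname{tr}B^{-1}=\|V_t\|_F^2+\operatorname{tr}B'^{-1}.
$$

So $B'$ has a density of the same form with the same exponent. The dimension has dropped by $t$, so the number of degrees of freedom has grown by $t$. $\square$

**Lemma E.2.** *There is a constant $C_3$ such that, with probability at least $0.99$, Eq. (9) holds for $\Xi_0$ and every $\Xi_{\mu,l}$, and*

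$$
\|V\|_F^2\le C_3N,\qquad\|F\|_F^2\le C_3N/K,\qquad\|M\|_*\le C_3LN/\sqrt K .
$$

*Proof.* For large $d$ we have $n_\mu\ge N\sqrt K/(2L^2)\ge16N$, and also $n_\mu\ge\sqrt d/(2L^2)$. There are at most $L^2+1$ blocks, so Eq. (9) holds for all of them with probability tending to one.

We recall a fact about partitioned Wishart matrices (Muirhead, 1982, Theorems 3.2.10 and 3.2.12). Let $X^{-1}$ be Wishart in dimension $d'$, with $d'+n'$ degrees of freedom and scale $I/N$. For a fixed unit vector $e$,

$$
Xe=(e^\top Xe)(e+\beta),\qquad\frac N{e^\top Xe}\sim\chi^2_{n'+1},\qquad\|\beta\|^2\sim\frac{\chi^2_{d'-1}}{\chi^2_{n'+2}}.\tag{14}
$$

The three chi-square variables are independent, and $\beta$ is rotation invariant in $e^\perp$.

The vector $v_t$ is a positive multiple of $y_t-\sum_{i<t}v_i(Bv_i)^\top y_t$. Hence $\bar v_t=v_t/\|v_t\|$ is $\mathcal F_{t-1}$-measurable and orthogonal to $z_1,\dots,z_{t-1}$. Further, $\|v_t\|^2=1/(\bar v_t^\top B\bar v_t)$, and $z_t$ is the normalized projection of $B\bar v_t$ onto $\{z_1,\dots,z_{t-1}\}^\perp$.

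Apply Lemma E.1 and Eq. (14) with $d'=d-t+1$ and $n'=N+2t-2$. Writing $z_t=\alpha_t\bar v_t+\omega_t$ with $\omega_t\perp\bar v_t$, we obtain

$$
\mathbb E\|v_t\|^2=\frac{N+2t-1}N\le3,\qquad\mathbb E[\alpha_t^2\mid\mathcal F_{t-1}]=\frac{N+2t}{d+N+t}\le\frac3K,\qquad\mathbb E[\omega_t\omega_t^\top\mid\mathcal F_{t-1}]\preceq\frac2dI .
$$

Thus $\mathbb E\|V\|_F^2\le3N$. The matrix $\Xi_0$ is $\mathcal F_0$-measurable. When $\|\Xi_0\|\le2$, the last two bounds give $\mathbb E[\|F\|_F^2\mid\mathcal F_0]\le40N/K$.

It remains to bound $M$. Let $\operatorname{tril}$ keep the lower triangle of a matrix, including the diagonal. For $N\times N$ matrices,

$$
\|\operatorname{tril}X\|_*\le(1+\lceil\log_2N\rceil)\|X\|_*
$$

(Kwapień and Pełczyński, 1970). To see this, split the triangle dyadically. Each level consists of blocks in disjoint rows and columns, and keeping such blocks does not increase the nuclear norm.

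Let $Z_1$ and $Z_2$ have columns $\alpha_t\bar v_t$ and $\omega_t$. Since $M$ is lower triangular,

$$
M=\operatorname{tril}(Z_1^\top V)+\operatorname{tril}(Z_2^\top V).
$$

The first term has expected nuclear norm at most $(L+1)\,\mathbb E[\|Z_1\|_F\|V\|_F]\le3(L+1)N/\sqrt K$.

The second term has zero diagonal, and entries $\omega_t^\top v_i$ for $i<t$. Since $v_i$ is $\mathcal F_{t-1}$-measurable, each entry has second moment at most $6/d$. The expected nuclear norm is therefore at most $\sqrt N\sqrt{6N^2/d}=\sqrt6\,N/\sqrt K$.

Markov's inequality completes the proof. $\square$

From now on we work on the event of Lemma E.2, and the argument is deterministic.

### E.II The coefficient matrix is small outside a few directions

For real $k>0$, let $\|X\|_{(k)}$ be the spectral distance from $X$ to the matrices of rank at most $k$. Equivalently, it is the least norm of a restriction of $X$ to a subspace of codimension at most $k$. It is invariant under transposition, and

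$$
\|X+X'\|_{(k+k')}\le\|X\|_{(k)}+\|X'\|_{(k')},\qquad\|XX'\|_{(k+k')}\le\|X\|_{(k)}\|X'\|_{(k')}.
$$

Also $\|X\|_{(k)}\le\|X\|_F/\sqrt k$ and $\|X\|_{(k)}\le\|X\|_*/k$.

**Lemma E.3.** *Fix $\mu\in\mathcal M$. Put $k=4C_3LN\sqrt{\mu/K}$ and $\tilde R=E^{-1}RE$. Then*

$$
\|E\|_{(2k)}\le\sqrt K,\qquad\|\tilde R\|_{(5k)}\le\frac1{8\mu}.
$$

*Moreover, $\|BVw\|\ge4\sqrt\mu\,\|w\|$ on a subspace of codimension at most $k$.*

*Proof.* Since $BV=ZZ^\top BV$ and $V^\top BV=I$, we have $M^\top Z^\top BV=I$. Hence $BV=ZM^{-\top}$. Multiplying Eq. (13) by $E$ gives

$$
V=\Xi_0E+ZM^{-\top}\tilde R.
$$

The components of this identity along the range of $Z$ and orthogonal to it yield

$$
\tilde R=M^\top(M-FE),\qquad\Xi_0E=ZFE+(I-ZZ^\top)V.\tag{15}
$$

By Lemma E.2 and $L\ge4$,

$$
\|M\|_{(k)}\le\frac1{4\sqrt\mu},\qquad\|F\|_{(k)}\le\frac{(\mu K)^{-1/4}}{2\sqrt L}\le\frac14,\qquad\|V\|_{(k)}\le\frac{(K/\mu)^{1/4}}{2\sqrt L}.
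$$

The first bound and $\|BVw\|=\|M^{-\top}w\|$ prove the last claim of the lemma.

By Eqs. (9) and (15), on a subspace of codimension at most $2k$,

$$
\tfrac12\|Ew\|\le\|\Xi_0Ew\|\le\|FEw\|+\|Vw\|\le\tfrac14\|Ew\|+\|V\|_{(k)}\|w\|.
$$

Hence $\|E\|_{(2k)}\le2(K/\mu)^{1/4}/\sqrt L\le\sqrt K$. It follows that $\|FE\|_{(3k)}\le1/(L\sqrt\mu)\le1/(4\sqrt\mu)$. The first identity in Eq. (15) now gives

$$
\|\tilde R\|_{(5k)}\le\|M\|_{(k)}\big(\|M\|_{(k)}+\|FE\|_{(3k)}\big)\le\frac1{8\mu}.\qquad\square
$$

### E.III Few directions have small noise

**Lemma E.4.** *For each $\mu\in\mathcal M$, the matrix $U^\top\Sigma^2U$ has at most $CL^2N\sqrt{\mu/K}$ eigenvalues below $\mu/(25L^7)$.*

*Proof.* By Lemma E.3, there are matrices $E'$ and $R'$ with

$$
\|E'\|\le\sqrt K,\quad\|R'\|\le\frac1{8\mu},\quad\operatorname{rank}(E-E')\le2k,\quad\operatorname{rank}(\tilde R-R')\le5k.
$$

For $a\in\mathbb R^N$, put $w=E^{-1}a$. For $x\in[0,\mu]$, define

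$$
f(x)=(I-xR)^{-1}a=E(I-x\tilde R)^{-1}w,\qquad\tilde f(x)=E'(I-xR')^{-1}w .
$$

The inverses exist because $R$ is nilpotent and $\|xR'\|\le1/8$. By the resolvent identity, for each fixed $x$ the map $a\mapsto f(x)-\tilde f(x)$ has rank at most $7k$.

Let $x_l=\mu l^2/L^2$. There is therefore a subspace of vectors $a$, of codimension at most $7k(L+1)+k$, on which

$$
f=\tilde f\ \text{ at }\ 0,x_1,\dots,x_L,\qquad\|w\|\le\frac{\|BYa\|}{4\sqrt\mu}\le\frac{\|\Sigma Ua\|}{4\sqrt\mu}.
$$

Fix $a$ in this subspace. On $[0,\mu]$, the Taylor polynomial of $\tilde f$ of degree $L-1$ has error at most $2\cdot8^{-L}\sqrt K\|w\|$. Apply Eq. (10) to this polynomial. Since $f(0)=a$ and $4L\,8^{-L}\sqrt K\le1$, we get

$$
\|a\|\le2\sum_{l=1}^L\|f(x_l)\|+\|w\|.
$$

By Eq. (7), block $(\mu,l)$ of $\Sigma Ua$ equals $x_l\,\Xi_{\mu,l}f(x_l)$. We have $x_l\ge\mu/L^2$. By Eq. (9), the squared singular values of $\Xi_{\mu,l}$ are at least $1/(4L^2\mu)$. Therefore

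$$
\|\Sigma Ua\|^2\ge\frac\mu{4L^6}\sum_{l=1}^L\|f(x_l)\|^2 .
$$

The Cauchy-Schwarz inequality now gives $\|a\|\le5L^{7/2}\mu^{-1/2}\|\Sigma Ua\|$ on the subspace. The Courant-Fischer theorem completes the proof. $\square$

*Proof of Proposition 5.5.* Group the eigenvalues of $U^\top\Sigma^2U$ by the thresholds $\mu/(25L^7)$, $\mu\in\mathcal M$. The largest element of $\mathcal M$ is at least $\sqrt K$. By Lemma E.4,

$$
\operatorname{tr}\Gamma^{-1}\le\frac{CL^2N}{\sqrt K}+\sum_{\mu\in\mathcal M,\ \mu\ge2}\frac{50L^7}\mu\cdot CL^2N\sqrt{\frac\mu K}+\frac{25L^7N}{\sqrt K}.
$$

The sum of $\mu^{-1/2}$ over the powers of two converges, so the right side is $O(L^9N/\sqrt K)$. $\square$

## F Proof of Theorem 5.1, Corollary 5.2 and Theorem 1.1

*Proof of Theorem 5.1.* Put $m=s/\varepsilon^2\le d/L^{19}$ and $N=\lfloor c\,d^{1/3}m^{2/3}/L^6\rfloor$. An estimator with fewer products can be padded, so it suffices to rule out $N$ products. For large $d$,

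$$
K\ge L^{18},\qquad N/m\ge\tfrac c2L^{1/3}\ge1/c_1,\qquad N\ge8.
$$

Take $\Sigma$ from Eq. (8). We check the moment conditions of Lemma 5.3.

The scalar blocks have total trace at most $2d$ and norm at most $2\sqrt K$. They contribute at most $8\sqrt K/d\le8/N$ to the variance of an entry of $G\Sigma G^\top$.

The block $B$ contributes independently. Eq. (14), with $d'=d$ and $n'=N$, gives

$$
\mathbb E\operatorname{tr}B=\frac{dN}{N-1}\le2d,\qquad\mathbb E\operatorname{tr}B^2=\frac{dN^2}{(N-1)(N-3)}\Big(1+\frac{d-1}N\Big)\le4dK.
$$

Its contribution to an off-diagonal entry has variance $\mathbb E\operatorname{tr}B^2/d^2\le4/N$. Its contribution to a diagonal entry has the law of $(\chi_d^2/d)(N/\chi^2_{N+1})$ with independent factors. The variance of this product is

$$
\Big(1+\frac2d\Big)\frac{N^2}{(N-1)(N-3)}-\frac{N^2}{(N-1)^2}\le\frac9N.
$$

So the moment conditions hold.

By Proposition 5.5 we may take $\Phi=CL^9N^{3/2}/\sqrt d\ge N^2/d$. Then $\Phi\le Cc^{3/2}m\le c_1m$ for small $c$, and Lemma 5.3 applies. $\square$

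*Proof of Corollary 5.2.* Take $s=1$ and $\varepsilon^2=c^{3/2}\sqrt d/(L^9N^{3/2})$, with $c$ as in Theorem 5.1. For large $d$, the range of $N$ gives $\varepsilon\le c$ and $\varepsilon^{-2}\le d/L^{19}$. Also $N=cd^{1/3}\varepsilon^{-4/3}/L^6$. So Eq. (3) fails with probability greater than $1/3$ on some admissible $A$. The mean squared error on that matrix is at least $(\varepsilon^2/3)\sum_iA_{ii}^2$. $\square$

*Proof of Theorem 1.1.* For the upper bound, use Theorem 4.1 with $\kappa=2^d$ and $\eta=1/3$, or read all $d$ columns.

For the lower bound, Theorem 5.1 covers $s/\varepsilon^2\le d/L^{19}$. Otherwise, increase $\varepsilon$ until $\varepsilon^2=sL^{19}/d\le1/L$, which only weakens the requirement. Theorem 5.1 then gives $N\ge cd/L^{19}$. Since Eq. (2) implies Eq. (3), both bounds hold for both notions of accuracy. $\square$

## G Proof of Proposition 5.6

Put $m=s/\varepsilon^2$, $N=\lfloor\sqrt{c_1dm/r^7}\rfloor$ and $K=d/N$. For small $c_r$ and large $d$, we have $m\le c_1N$. Take

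$$
\Sigma=\bigoplus_{l=1}^rx_lI_{16N},\qquad x_l=Kl^2/r^3.
$$

Then $\operatorname{tr}\Sigma\le16d$. Each entry of $G\Sigma G^\top$ has variance at most $2\operatorname{tr}\Sigma^2/d^2\le32/N$.

By Lemma 5.4, $f(x)=(I-xR)^{-1}a$ has degree less than $r$. Eq. (10) gives $\|a\|^2\le4r\sum_l\|f(x_l)\|^2$.

For large $d$, Eq. (9) holds for all $r$ blocks of $\Xi$ with probability at least $0.99$. On this event, every $a$ satisfies

$$
\|\Sigma Ua\|^2\ge\frac{K^2}{r^6}\cdot\frac4K\sum_{l=1}^r\|f(x_l)\|^2\ge\frac K{r^7}\|a\|^2 .
$$

Hence $\operatorname{tr}\Gamma^{-1}\le\Phi=r^7N^2/d\le c_1m$. Lemma 5.3 shows that $N$ products do not suffice. $\square$
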